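# What Degree Is Needed to Refute Colorability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the degree of a polynomial limits the number of colors $q$ for which it can refute $q$-colorability of $G(n,1/2)$. Kothari, Vempala, Wein and Xu showed that logarithmic degree suffices when $q\lesssim\sqrt n$ and that low-degree refutation fails when $q\ge n^{2/3+\epsilon}$.

Our first result locates the threshold at every fixed degree up to a constant factor: for $m\ge 2$, polynomials of degree $2m$ or $2m+1$ refute $q$-colorability up to $q=\Theta_m(n^{(m-1)/(2m-1)})$ and no further. The bounds remain sharp in the exponent as $m$ grows, and show that degree $\Omega(\log n/\log\log n)$ is needed even slightly below $\sqrt n$. Our second result shows that degree $D$ fails whenever $q\ge 2^{O(\sqrt D)}\sqrt n$. Hence the optimal degree is $\Theta_\epsilon(\log^2 n)$ for $n^{1/2+\epsilon}\le q\le n^{1-\epsilon}$.

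Both lower bounds come from distributions on $q$-colorable graphs whose edges are exactly $D$-wise independent. We obtain these from a general theorem that produces random graphs with prescribed joint edge cumulants.

## 1 Introduction

The chromatic number of $G(n,1/2)$ has order $n/\log n$, but known polynomial-time algorithms only certify lower bounds of order $\sqrt n$. Kothari, Vempala, Wein and Xu [KVWX23] proposed a model for studying this gap. In it, a refutation is a polynomial in the edge variables that is at least $1$ on every $q$-colorable graph and small on a typical random graph.

They gave a refutation of degree $O(\log n)$ for $q\le b\sqrt n$, where $b<1/2$ is constant. They also ruled out degree $o(\log n/\log\log n)^2$ for $q\ge n^{2/3+\epsilon}$, and conjectured that some superlogarithmic degree fails already for $q\ge n^{1/2+\epsilon}$ [KVWX23, Theorems 2.16 and 2.17, Conjecture 2.19].

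**The motivating problem: degree versus colors.** The conjecture concerns one side of one transition. It does not say what a polynomial of degree $4$ or $100$ can certify, whether the logarithmic degree of the spectral refutation is needed, or what degree is optimal above $\sqrt n$. We ask for the least degree as a function of $q$.

**Proof strategy: exact quiet planting.** A standard way to rule out refutation is to exhibit a *quiet* planted distribution, one that is supported on $q$-colorable graphs and resembles $G(n,1/2)$ [BKW20, BBK+21]. Below $\sqrt n$ this may look impossible, because the color classes force large eigenvalues. However, a polynomial of degree $D$ sees only $D$ moments, and the rest of the graph may be able to compensate for them.

Here is the intuition. Planting $q$ color classes shifts the expected product of the edge signs around a $2m$-cycle by about $q^{1-2m}$. The remaining edges can shift it back by at most about $n^{1-m}$. These quantities balance at $q=n^{(m-1)/(2m-1)}$. We show that the compensation can be carried out exactly, and for all subgraphs with at most $D$ edges at once.

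**Summary of results.** We obtain the following bounds on the least degree of a refutation.

| Number of colors | Least degree |
|---|---|
| $q=n^{x}$, with $\frac{m-2}{2m-3}<x<\frac{m-1}{2m-1}$ and $m\ge2$ fixed | exactly $2m$ |
| $q=\sqrt n/\rho$, with $(\log n)^{\omega(1)}\le\rho\le n^{o(1)}$ | $(1+o(1))\frac{\log n}{2\log\rho}$ |
| $\sqrt n/\mathrm{polylog}(n)\le q\le b\sqrt n$ | between $\Omega(\frac{\log n}{\log\log n})$ and $O(\log n)$ |
| $n^{1/2+\epsilon}\le q\le n/(2\log n+2)$ | $\Theta_\epsilon(\log^2 n)$ |

The last row proves the conjecture of [KVWX23], with the optimal order of degree. The other rows give lower bounds beyond the conjectured range, where $q<\sqrt n$.

## 2 Results

Logarithms are in base $2$. Let $E$ be the edge set of the complete graph on $[n]$. A graph is a vector $Y\in\{\pm1\}^E$, with $+1$ marking an edge. For $\alpha\subseteq E$, put $Y^\alpha=\prod_{e\in\alpha}Y_e$. Let $V(\alpha)$ be the set of vertices touched by $\alpha$, and let $v(\alpha)=|V(\alpha)|$. We write $\mathbb Q=G(n,1/2)$ and $\mathcal R_q$ for the set of $q$-colorable graphs.

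### 2.1 Framework

**Definition 2.1** ([KVWX23]). Suppose a polynomial $f=f_n$ satisfies $f\ge1$ on $\mathcal R_q$. It *strongly separates* $\mathbb Q$ and $\mathcal R_q$ if $\mathbb E_{\mathbb Q}f^2=o(1)$. It *weakly separates* them if $\mathbb E_{\mathbb Q}f=0$ and $\mathbb E_{\mathbb Q}f^2=O(1)$.

**Definition 2.2.** A distribution $\mathbb P$ on graphs is *$D$-wise uniform* if $\mathbb E_{\mathbb P}Y^\alpha=0$ whenever $1\le|\alpha|\le D$.

Suppose such a $\mathbb P$ is supported on $\mathcal R_q$. Then every $f$ of degree at most $D$ with $f\ge1$ on $\mathcal R_q$ has $\mathbb E_{\mathbb Q}f=\mathbb E_{\mathbb P}f\ge1$. This excludes both kinds of separation.

### 2.2 Low-degree refutation of $q$-colorability

Define
$$\eta_m=\frac{m-1}{2m-1}=\frac12-\frac1{4m-2}.$$
The upper bounds use two standard certificates, a trace and a count of independent sets.

**Theorem 2.3** (Upper bound). *There is an absolute constant $c_1>0$ such that the following hold.*

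(a) *If $2\le m\le\log n$ and $q\le c_1n^{\eta_m}$, then a polynomial of degree at most $2m$ strongly separates $\mathbb Q$ and $\mathcal R_q$.*

(b) *If $q\le n/(2\log n+2)$, then a polynomial of degree at most $(2+o(1))\log^2n$ does so.*

Our main result is the following converse.

**Theorem 2.4** (Lower bound). *There are absolute constants $c_0,C_0>0$ such that, for all sufficiently large $n$, a $D$-wise uniform distribution supported on $\mathcal R_q$ exists in each of these cases:*

(a) *$D=2m+1$ with $1\le m\le c_0\log n/\log\log n$, and $q\ge D^{C_0}n^{\eta_m}$;*

(b) *$D\ge1$ is arbitrary and $q\ge 2^{C_0\sqrt D}\sqrt n$.*

*In both cases, no polynomial of degree at most $D$ separates $\mathbb Q$ and $\mathcal R_q$, either weakly or strongly.*

For fixed $m\ge2$, the two parts (a) match up to a constant factor. Thus degrees $4$ and $5$ have threshold $\Theta(n^{1/3})$, degrees $6$ and $7$ have threshold $\Theta(n^{2/5})$, and so on.

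The table in Section 1 follows by substitution. Formally, its "least degree" is that of a polynomial with $f\ge1$ on $\mathcal R_q$ and $\mathbb E_{\mathbb Q}f^2\le1/2$.

- For the first row, use Theorem 2.3(a) with $m$ and Theorem 2.4(a) with $m-1$.
- For the second, use $m=(1\pm\delta)\log n/(4\log\rho)$ for arbitrarily small fixed $\delta>0$.
- For the third, take $m$ to be a small multiple of $\log n/\log\log n$. The upper bound is [KVWX23, Theorem 2.16].
- For the last, use the two parts (b), with $D=\lfloor(\epsilon\log n/C_0)^2\rfloor$.

**Earlier work.** The closest earlier result is the $n^{2/3+\epsilon}$ bound of [KVWX23]. We borrow their idea of planting both sparse and dense pieces to cancel odd cycles. We also use triangular systems with multiplicative solutions, as they do for a testing problem following [SW22]. The principle of adjusting the noise to hide a planted structure comes from [BKW20, BBK+21]. Recently, [KLPR26] built quiet plantings of a single independent set by cancelling subgraphs that have a leaf.

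Alon and Nussboim [AN08] initiated the study of $D$-wise independent graphs. They used traces and independent-set counts as in Theorem 2.3, and gave examples with unexpectedly large independent sets. In their setting, our theorems show that for fixed $m\ge2$ the least $q$ for which a $2m$-wise uniform graph can always be $q$-colorable is $\Theta_m(n^{\eta_m})$. Sum-of-squares lower bounds for coloring [KM21, PX25] concern a different model.

**Remark 2.5.** We leave open the factor $\log\log n$ in the third row of the table and the dependence on $\epsilon$ in the fourth. Our results concern polynomials. We make no claim about general polynomial-time algorithms, or about sampling our distributions efficiently.

### 2.3 Prescribed cumulants

Given numbers $y_\beta$ indexed by edge sets, with $y_\emptyset=1$, their *cumulants* are
$$\kappa_\alpha=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{\beta\in\pi}y_\beta ,\tag{1}$$
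where $\pi$ ranges over partitions of $\alpha$. These are the coefficients of $\log\sum_\beta y_\beta x^\beta$ modulo the relations $x_e^2=0$. We use two standard facts.

- **(C1)** For any fixed $e\in\alpha$, we have $y_\alpha=\sum_{e\in\beta\subseteq\alpha}\kappa_\beta\,y_{\alpha\setminus\beta}$. In particular, cumulants determine moments.
- **(C2)** Suppose $\alpha=\alpha'\sqcup\alpha''$ with both parts nonempty, and $y_{\beta'\cup\beta''}=y_{\beta'}y_{\beta''}$ for all $\beta'\subseteq\alpha'$ and $\beta''\subseteq\alpha''$. Then $\kappa_\alpha=0$.

When $y_\beta=\mathbb EX^\beta$, formula (1) gives the joint cumulant $\kappa(X_e:e\in\alpha)$. It is multilinear in the $X_e$, and for $|\alpha|\ge2$ it is unchanged by adding constants to them. Note also that $\sum_\pi(|\pi|-1)!\le|\alpha|^{|\alpha|}$.

The range over which we can move a cumulant depends on connectivity. A *split* of a nonempty edge set is a partition into two nonempty parts $P,Q$. Its *boundary* is $V(P)\cap V(Q)$. Let $c(\alpha)$ be the minimum of $2$ and the sizes of the boundaries of all splits of $\alpha$. Thus $c(\alpha)=0$ for disconnected graphs, $c(\alpha)=1$ for connected graphs with a cut vertex, and $c(\alpha)=2$ for single edges and $2$-connected graphs.

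Given $D$, set
$$\mathcal H=\{\alpha\subseteq E:2\le|\alpha|\le D\},\qquad \Lambda=D^{20},\qquad w(\alpha)=\Lambda^{v(\alpha)}n^{-(v(\alpha)+c(\alpha))/2}.$$
A vector indexed by $\mathcal H$ is *invariant* if it is unchanged by permutations of $[n]$.

**Theorem 2.6.** *Let $n$ exceed a sufficiently large absolute constant, and let $5\le D\le n^{1/40}$. Suppose $\kappa\in\mathbb R^{\mathcal H}$ is invariant and*
$$\sum_{\alpha\in\mathcal H}3^{|\alpha|}\,|\kappa_\alpha|\,w(\alpha)\le\frac12.\tag{2}$$
*Then there is a random vector $X\in[-1,1]^E$ with mean zero such that $\kappa(X_e:e\in\alpha)=\kappa_\alpha$ for every $\alpha\in\mathcal H$.*

For constant $D$, this says that the cumulants can be chosen independently for each isomorphism class, with either sign, on the scale $n^{(c(\alpha)-v(\alpha))/2}$.

## 3 Refuting Colorability

### 3.1 Upper Bound

*Proof of Theorem 2.3.* (a) Let $A$ be the symmetric matrix with entries $Y_e$ and zero diagonal. Suppose $Y\in\mathcal R_q$, and choose a coloring with exactly $q$ nonempty classes, of sizes $s_1,\dots,s_q$. The normalized indicators $u_i$ of the classes are orthonormal, and $u_i^\top Au_i=-(s_i-1)$. Applying Jensen's inequality twice,
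$$\operatorname{Tr}A^{2m}\ge\sum_iu_i^\top A^{2m}u_i\ge\sum_i(s_i-1)^{2m}\ge q\Big(\frac n{2q}\Big)^{2m}=:T.$$

Under $\mathbb Q$, we have $\Pr(\|A\|>C(\sqrt n+t))\le4e^{-t^2}$ for an absolute constant $C$ [Ver18, Corollary 4.4.8]. So there is an absolute $B\ge1$ with $\mathbb E\operatorname{Tr}A^k\le n(B\sqrt n)^k$ for all even $k\le n$. Taking $c_1=1/(8B^2)$ gives $T\ge2B^{2m}n^{m+1}$. Put
$$f=\frac{\operatorname{Tr}A^{2m}-\mathbb E\operatorname{Tr}A^{2m}}{T-\mathbb E\operatorname{Tr}A^{2m}}.$$
The denominator is at least $B^{2m}n^{m+1}$, and $f\ge1$ on $\mathcal R_q$.

The Efron–Stein inequality gives $\operatorname{Var}h\le2\,\mathbb E\|\nabla h\|^2$ for a smooth convex function $h$ of independent signs. Hence
$$\operatorname{Var}(\operatorname{Tr}A^{2m})\le16m^2\,\mathbb E\operatorname{Tr}A^{4m-2}\le16m^2B^{4m}n^{2m},$$
and $\mathbb Ef^2\le16m^2/n^2=o(1)$.

(b) Let $k=\lceil2\log n\rceil+1$, and let $f$ count independent sets of size $k$. This polynomial has degree $\binom k2$. It is at least $1$ on $\mathcal R_q$ because $q\le n/k$. Since $n2^{-(k-1)/2}\le1$, we have $\mathbb Ef\le1/k!$. Grouping pairs of sets by the number $i$ of vertices in the second but not the first,
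$$\mathbb Ef^2\le\mathbb Ef\cdot\sum_{i=0}^k\binom ki n^i2^{-i(k-1)/2}\le\frac{2^k}{k!}=o(1).\qquad\square$$

### 3.2 Lower Bound

Here we deduce Theorem 2.4 from Theorem 2.6, which is proved in Section 4.

#### 3.2.1 Proof overview

We plant a coloring on top of a background $X$, and then solve for the moments that $X$ must have.

**Definition 3.1** (Planting on a background). Fix an integer $p\ge1$, a number $\lambda\in[0,1]$, and a random vector $X\in[-1,1]^E$. Independently of $X$, give the vertices i.i.d. uniform labels $(a_u,b_u,s_u)$ in the group $\mathbb Z_p\times\mathbb Z_6\times\{\pm1\}$. For $e=\{u,u'\}$, let $\mu_e=\mathbb 1[a_u\ne a_{u'}]$ and
$$W_e=\begin{cases}0& a_u\ne a_{u'},\\ -s_us_{u'}& a_u=a_{u'},\ b_u=b_{u'},\\ \lambda s_us_{u'}& a_u=a_{u'},\ b_u\ne b_{u'}.\end{cases}$$
Given $X$ and the labels, draw the signs $Y_e$ independently with means $W_e+\mu_eX_e\in[-1,1]$.

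Vertices with equal labels are never adjacent, so $Y$ is always $12p$-colorable.

For a cycle $\alpha$ of length $2m+1$, the signs $s_u$ cancel. The $6\times6$ matrix with diagonal $-1$ and other entries $\lambda$ has eigenvalue $5\lambda-1$ once and $-(1+\lambda)$ five times. Therefore
$$\mathbb EW^\alpha=p^{-2m}6^{-(2m+1)}\big[(5\lambda-1)^{2m+1}-5(1+\lambda)^{2m+1}\big].\tag{3}$$
The bracket is negative at $\lambda=0$ and positive at $\lambda=1$. For part (a) of the theorem, we choose $\lambda$ so that (3) vanishes. For part (b), any $\lambda$ will do.

Assume now that $p\ge2D$. Expanding the product of conditional means gives
$$\mathbb EY^\alpha=\sum_{\beta\subseteq\alpha}M_{\beta\alpha}\,\mathbb EX^\beta,\qquad M_{\beta\alpha}:=\mathbb E[W^{\alpha\setminus\beta}\mu^\beta].$$
Let $\operatorname{rk}\alpha$ be the number of edges in a spanning forest of $\alpha$. This function is subadditive under unions. The product $W^\delta$ vanishes unless the label $a$ is constant on each component of $\delta$. Together with a union bound, this gives, for $|\alpha|\le D$,
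$$|M_{\beta\alpha}|\le p^{-\operatorname{rk}(\alpha\setminus\beta)},\qquad M_{\alpha\alpha}\ge1-D/p\ge1/2.\tag{4}$$
So the triangular system
$$\sum_{\beta\subseteq\alpha}M_{\beta\alpha}y_\beta=\mathbb 1[\alpha=\emptyset]\qquad(|\alpha|\le D)\tag{5}$$
has a unique solution $y$, and it is invariant. Let $\kappa^*$ denote its cumulants. If $X$ has cumulants $\kappa^*$ on all sets of at most $D$ edges, then $Y$ is $D$-wise uniform. It remains to show that $\kappa^*$ meets the hypotheses of Theorem 2.6.

#### 3.2.2 Bounding the cumulants

**Lemma 3.2.** *We have $\kappa^*_\alpha=0$ if $|\alpha|=1$ or $c(\alpha)\le1$. With $\lambda$ chosen as for part (a), the same holds for cycles of length $2m+1$.*

*Proof.* For a single edge, $\mathbb EW_e=0$ gives $y_{\{e\}}=0$.

Next suppose $\alpha$ splits into $\alpha',\alpha''$ sharing at most one vertex. The pair $(W_e,\mu_e)$ depends only on the group difference of the endpoint labels. So the families of these pairs on $\alpha'$ and on $\alpha''$ are independent, and $M$ factors across the split. Then $\beta\mapsto y_{\beta\cap\alpha'}\,y_{\beta\cap\alpha''}$ solves (5) on subsets of $\alpha$. By uniqueness it equals $y$ there, and (C2) applies.

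It follows that $y$ vanishes on nonempty forests. For a cycle $\alpha$, we conclude that $\kappa_\alpha^*=y_\alpha=-\mathbb EW^\alpha/M_{\alpha\alpha}$, and the last claim follows from (3). $\square$

**Lemma 3.3.** *Let $1\le|\alpha|\le D$ and $K=3D\,2^{\sqrt D}$. Then*

(i) $|\kappa^*_\alpha|\le(6D)^Dp^{-\operatorname{rk}\alpha}$;

(ii) *if $p\ge K^2$, then $|\kappa^*_\alpha|\le(K^2/p)^{\operatorname{rk}\alpha}$.*

*Proof.* By (4) and (5),
$$|y_\alpha|\le2\sum_{\emptyset\ne\delta\subseteq\alpha}p^{-\operatorname{rk}\delta}\,|y_{\alpha\setminus\delta}|.\tag{6}$$

(i) Write $d=|\alpha|$. Since $2\sum_{j\ge1}3^{-j}/j!<1$, induction in (6) gives $|y_\alpha|\le3^dd!\,p^{-\operatorname{rk}\alpha}$. The sum of $\prod_{\beta\in\pi}|\beta|!$ over ordered partitions $\pi$ of $\alpha$ equals $2^{d-1}d!$. Thus (1) gives $|\kappa^*_\alpha|\le6^dd!\,p^{-\operatorname{rk}\alpha}$.

(ii) To specify $\delta\subseteq\alpha$ of rank $j\ge1$, first choose a spanning forest, in at most $D^j$ ways. Then choose a subset of the edges of $\alpha$ lying inside its components. There are at most $\min\{D,j^2\}\le j\sqrt D$ such edges. So there are at most $(K/3)^j$ choices of $\delta$, and
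$$\sum_{\emptyset\ne\delta\subseteq\alpha}K^{-\operatorname{rk}\delta}\le\frac12.$$
Induction in (6), using subadditivity of rank, now gives $|y_\alpha|\le(K/p)^{\operatorname{rk}\alpha}$. A second induction, using (C1), gives
$$|\kappa^*_\alpha|\le|y_\alpha|+\sum_{\emptyset\ne\delta\subsetneq\alpha}|y_\delta|\,|\kappa^*_{\alpha\setminus\delta}|\le\Big(\frac1K+\frac12\Big)\Big(\frac{K^2}p\Big)^{\operatorname{rk}\alpha}.\qquad\square$$

#### 3.2.3 Putting it together

*Proof of Theorem 2.4.* First consider (a) with $m=1$. Take $p=1$, so that $\mathbb EY^\alpha=\mathbb EW^\alpha$. The signs $s_u$ make this zero unless all degrees in $\alpha$ are even. Among nonempty graphs with at most three edges, this leaves only the triangle, where (3) vanishes. So $12$ colors suffice.

In the remaining cases take $p=\lfloor q/12\rfloor$. By Lemma 3.2, only $2$-connected $\alpha$ contribute to (2). Such a graph with $v$ vertices has $v\ge3$, rank $v-1$, and weight $w(\alpha)=\Lambda^vn^{-v/2-1}$. It has at least $v$ edges, with equality only for a cycle.

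(a) Let $m\ge2$, so $D\ge5$. For large $C_0$, we have $p\ge D^{45}n^{\eta_m}$. Cycles of length $2m+1$ do not contribute, so only $3\le v\le2m$ occurs. There are at most $n^vD^{2D}$ graphs in $\mathcal H$ with $v$ vertices. By Lemma 3.3(i), the left side of (2) is at most
$$\sum_{v=3}^{2m}D^{2D}(18D)^DD^{20D}\,p^{1-v}n^{v/2-1}\le D^{26D}\max_{3\le v\le2m}p^{1-v}n^{v/2-1}.$$
The maximum is attained at an endpoint. At $v=2m$, the value is at most $D^{-45(D-2)}\le D^{-27D}$. At $v=3$, it is at most $n^{-1/6}$, because $p\ge n^{1/3}$. For small $c_0$, this is also at most $D^{-27D}$. Hence (2) holds.

(b) Enlarging $C_0$, we may assume $D\ge5$. We may also assume $q<n$, since otherwise $\mathbb Q$ itself works. Then $D\le\log^2n$.

A graph in $\mathcal H$ with $v$ vertices has at most $\min\{D,v^2\}\le v\sqrt D$ edges. The number of such graphs is at most
$$n^v\sum_{d\le D}\frac{v^{2d}}{d!}\le n^v\sum_{d\le D}\frac{(v^2D)^d}{(d!)^2}\le n^ve^{2v\sqrt D}.$$
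Let $L=(3e^2)^{\sqrt D}\Lambda K^2=2^{O(\sqrt D)}$. For large $C_0$, we have $p\ge L^2\sqrt n$. By Lemma 3.3(ii), the left side of (2) is at most
$$\sum_{v\ge3}L^vp^{1-v}n^{v/2-1}\le n^{-1/2}\sum_{v\ge3}L^{2-v}\le\frac12.$$

In both cases $p\ge2D$ and $D\le n^{1/40}$ for large $n$, so Theorem 2.6 supplies the required background $X$. $\square$

## 4 Prescribing Cumulants

This section proves Theorem 2.6.

### 4.1 Proof overview

We start with independent signs and push each edge in the direction that increases or decreases selected subgraph products. A sine keeps the push bounded. The resulting cumulants will be close to the parameters of the push, and a fixed-point argument will make them exactly equal to the target.

Call an edge $e$ of $H\in\mathcal H$ *admissible* if $c(H)\le1$, or if deleting both endpoints of $e$ from $H$ leaves a connected graph.

Every $H\in\mathcal H$ has an admissible edge. Indeed, suppose $H$ is $2$-connected and fix a vertex $a$. Choose a neighbor $b$ of $a$ and a component $C$ of $H-\{a,b\}$ so that $|C|$ is as large as possible. Any other component would contain a neighbor $b'$ of $a$, since $b$ is not a cut vertex. The set $C\cup\{b\}$ is connected, since $a$ is not a cut vertex, and it avoids $a$ and $b'$. This contradicts maximality.

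A *gadget* is a pair $\gamma=(e,H)$ with $H\in\mathcal H$ and $e$ admissible in $H$. Its *root* is $e$, its *body* is $F_\gamma=H\setminus\{e\}$, and its *interior* is $V(H)\setminus e$.

For $\theta\in\mathbb R^{\mathcal H}$, define $\|\theta\|=\sum_{\alpha\in\mathcal H}|\theta_\alpha|w(\alpha)$. Let $N_H$ be the number of admissible edges of $H$, and put $t_\gamma=\theta_H/N_H$ for $\gamma=(e,H)$. With $Z$ uniform on $\{\pm1\}^E$, set
$$g_e=\sum_{\gamma\text{ rooted at }e}t_\gamma Z^{F_\gamma},\qquad\Phi_\alpha(\theta)=\kappa\big(Z_e+\sin g_e:e\in\alpha\big).$$

**Proposition 4.1.** *If $\theta$ is invariant and $\|\theta\|\le1$, then $\|\Phi(\theta)-\theta\|\le1/2$.*

*Proof of Theorem 2.6, given Proposition 4.1.* Put $\tau_\alpha=3^{|\alpha|}\kappa_\alpha$, so that $\|\tau\|\le1/2$. The map $\theta\mapsto\tau+\theta-\Phi(\theta)$ is continuous and sends the unit ball of invariant vectors into itself. Brouwer's theorem gives $\theta$ with $\Phi(\theta)=\tau$. Take
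$$X_e=\tfrac13\big(Z_e+\sin g_e-\mathbb E\sin g_e\big).\qquad\square$$

### 4.2 Gluing gadgets

The expansion of $\Phi$ will be indexed by the following objects.

**Definition 4.2.** Let $\Gamma$ be a nonempty set of gadgets. Call an edge *odd* if it lies in an odd number of their bodies. Call two gadgets *linked* if they have the same root or their bodies share an edge. The set $\Gamma$ is a *cluster* if it is connected under linking and none of its roots is odd. We then write $\alpha(\Gamma)$ for the set of all roots and odd edges.

For a cluster with graphs $H_1,\dots,H_r$ and $\alpha=\alpha(\Gamma)$, let $v(\Gamma)=v(\bigcup_jH_j)$. Define its *overlap* $\ell$ and its *slack* $\Delta$ by
$$\ell=\sum_jv(H_j)-v(\Gamma),\qquad\Delta=\ell-\big(v(\Gamma)-v(\alpha)\big)+c(\alpha)-\sum_jc(H_j).$$
Linked gadgets share at least two vertices, so $2(r-1)\le\ell\le2rD$. A cluster will contribute with a factor $n^{-\Delta/2}$, so the main task is to show that $\Delta\ge0$.

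The next lemma applies to edge sets of a loopless multigraph, with $c$ defined by splits as before.

**Lemma 4.3.** *Let $G$ and $H$ share an edge. Let $O\subseteq G\cap H$ be such that $G\setminus O$ and $H\setminus O$ are nonempty. Put $G'=(G\cup H)\setminus O$ and $S=V(G)\cap V(H)\cap V(G')$. Then*
$$c(G')+|S|\ge c(G)+c(H).$$

*Proof.* Suppose $O=\emptyset$. Because $G$ and $H$ share an edge, $|S|\ge2$, and every split of $G'$ induces a split of $G$ or of $H$. Thus $c(G')\ge\min\{c(G),c(H)\}$, which suffices.

Suppose $O\ne\emptyset$. The split $(O,H\setminus O)$ has its boundary in $S$, so $|S|\ge c(H)$. This settles the case $c(G')=2$.

Otherwise take a split $(P,Q)$ of $G'$ whose boundary $B$ has size $c(G')$. The nonempty sets $G\setminus O$ and $H\setminus O$ cover $G'$. After possibly exchanging $P$ and $Q$, we may therefore assume that $P$ meets the first and $Q$ meets the second. Then $(G\cap P,G\setminus P)$ splits $G$, and $(H\cap Q,H\setminus Q)$ splits $H$. Call their boundaries $B_1$ and $B_2$.

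A vertex of $B_1$ touches $P$ and also touches $Q$ or $O$, so it lies in $B\cup S$. The same holds for $B_2$. A vertex of $B_1\cap B_2$ touches each of $P,Q,G,H$, so it lies in $B\cap S$. Therefore
$$c(G)+c(H)\le|B_1|+|B_2|\le|B|+|S|.\qquad\square$$

**Lemma 4.4.** *Every cluster has $\Delta\ge0$.*

*Proof.* Replace each edge of $E$ by two parallel copies, one red and one blue. Let $H_j^*$ consist of the red root and the blue body of the $j$th gadget. It is isomorphic to $H_j$. Order the gadgets so that each $H_j^*$ with $j\ge2$ shares an edge with an earlier one.

Call an edge of $\bigcup_jH_j^*$ *persistent* if it is red or is the blue copy of an odd edge. The persistent edges form a copy of $\alpha$. Every other edge of the union appears in at least two of the $H_j^*$.

Let $G_j$ consist of the edges of $H_1^*\cup\dots\cup H_j^*$ that are persistent or appear again after step $j$. Then $G_1=H_1^*$ and $G_r\cong\alpha$. For $j\ge2$,
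$$G_j=(G_{j-1}\cup H_j^*)\setminus O_j,$$
where $O_j\subseteq G_{j-1}\cap H_j^*$ consists of the nonpersistent edges appearing for the last time.

The sets $G_{j-1}$ and $H_j^*$ share an edge. Each contains a red edge, and red edges are never removed. So Lemma 4.3 applies at every step. With $S_j=V(G_{j-1})\cap V(H_j)\cap V(G_j)$, summing gives
$$c(\alpha)+\sum_{j\ge2}|S_j|\ge\sum_jc(H_j).$$

A vertex can lie in $S_j$ only if it appears in $H_j$ and has appeared before. There are $\ell$ such repeat appearances in total. A vertex of the cluster outside $V(\alpha)$ appears at least twice, and at its last appearance it is not in $V(G_j)$. Hence $\sum_j|S_j|\le\ell-(v(\Gamma)-v(\alpha))$, as required. $\square$

Large clusters have additional slack. This is where admissibility is used.

**Lemma 4.5.** *A cluster of $r$ gadgets with $|\alpha(\Gamma)|\le D$ has $\Delta\ge r/(6D)-2D$.*

*Proof.* For a vertex $x$ of the cluster, let $i(x)$ be the number of gadgets whose interior contains $x$. Then $\sum_xi(x)=\sum_j(v(H_j)-2)$, so
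$$\Delta=\sum_j(2-c(H_j))+\sum_{x\in V(\alpha)}i(x)+\sum_{x\notin V(\alpha)}(i(x)-2)-v(\alpha)+c(\alpha).$$
If $x\notin V(\alpha)$, then $x$ is interior to every gadget containing it, and $i(x)\ge2$. Call $x$ *ordinary* if $x\notin V(\alpha)$ and $i(x)=2$. Every other vertex contributes at least $i(x)/3$ to the two middle sums.

Call a gadget *good* if its graph has $c=2$ and all its interior vertices are ordinary. Call it *bad* otherwise. If there are $b$ bad gadgets, then $\Delta\ge b/3-2D$.

Let $\gamma$ be good, let $x$ be interior to it, and let $\gamma'$ be the other gadget containing $x$. No edge at $x$ is odd, so the two bodies have the same edges at $x$. In particular, the interior neighbors of $x$ in $\gamma$ also belong to $\gamma'$. The interior of $\gamma$ is connected, so repeating this argument shows that it lies in the interior of $\gamma'$. Every edge of $F_\gamma$ touches the interior, so also $F_\gamma\subseteq F_{\gamma'}$.

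If $\gamma'$ were good, the reverse inclusions would hold too. The two gadgets would then have the same body and interior, and hence the same root. This is impossible because they are distinct.

So every good gadget shares an ordinary vertex with a bad one. A bad gadget has at most $2D-2$ interior vertices, and therefore $r\le2Db$. $\square$

### 4.3 Bounding the sum over clusters

From now on, $\theta$ is invariant with $\|\theta\|\le1$. Let $J=2\lceil2D\log n\rceil$, and define
$$T_r=\sum_{\substack{\Gamma\text{ cluster},\ |\Gamma|=r\\|\alpha(\Gamma)|\le D}}w(\alpha(\Gamma))\prod_{\gamma\in\Gamma}|t_\gamma|.$$
The sum includes clusters for which $\alpha(\Gamma)$ is a single edge.

**Lemma 4.6.** *For $2\le r\le J$, we have $T_r\le D^{-6r}$.*

*Proof.* Give the gadget $\gamma=(e,H)$ mass $\nu(\gamma)=|t_\gamma|w(H)$. The measure $\nu$ is invariant and has total mass at most $1$. Since $v(\alpha)\le v(\Gamma)$, the definitions of $\ell$ and $\Delta$ give
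$$\frac{w(\alpha(\Gamma))}{\prod_jw(H_j)}\le\Lambda^{-\ell}\,n^{\ell-\Delta/2}.$$

Sample $r$ gadgets independently from the normalization of $\nu$. Given their sizes, their vertex sets are independent and uniform. Reveal these vertices one at a time. There are at most $2rD$ steps. Each step repeats an earlier vertex with conditional probability at most $2rD/(n-2D)\le4rD/n$. So the $\nu^r$-mass of tuples with overlap $\ell$ is at most $(8r^2D^2/n)^\ell$.

Since $2(r-1)\ge r$, Lemmas 4.4 and 4.5 give
$$T_r\le\sum_{\ell=r}^{2rD}\Big(\frac{8D^2}\Lambda\Big)^\ell r^{2\ell}\,n^{-\Delta_r/2},\qquad\Delta_r:=\max\Big\{0,\frac r{6D}-2D\Big\}.$$

We claim that $r^{2\ell}n^{-\Delta_r/2}\le D^{10\ell}$. This is clear if $r\le D^5$. Otherwise $\Delta_r\ge r/(12D)$, and $D^5<J\le5D\log n$ forces $D\le(5\log n)^{1/4}$. For large $n$, we then have $96D^2\log J\le\log n$. Thus
$$r^{2\ell}\le J^{4rD}\le n^{r/(24D)}\le n^{\Delta_r/2},$$
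which proves the claim. Finally, $T_r\le\sum_{\ell\ge r}(8D^{-8})^\ell\le D^{-6r}$, since $D\ge5$. $\square$

Let $\sigma^2=\sum_{\gamma\text{ rooted at }e}t_\gamma^2$. By invariance, this does not depend on $e$.

**Lemma 4.7.** *We have $\exp(2D^2\sigma^2)\le1.1$ and $\mathbb Eg_e^J/J!\le2(2D)^{-J}$.*

*Proof.* A graph $H\in\mathcal H$ with $v$ vertices has at least $\binom nv\ge(n/v)^v$ isomorphic copies. So $\|\theta\|\le1$ implies $|\theta_H|\le(v/\Lambda)^vn^{(c(H)-v)/2}$. As $3\le v\le\Lambda$, we get
$$\theta_H^2\le\Lambda^{-3}n^2\,|\theta_H|\,w(H).$$
Summing gives $\binom n2\sigma^2\le\Lambda^{-3}n^2$. Thus $\sigma^2\le3\Lambda^{-3}$, and the first claim follows.

For the second, expand $g_e^J/J!$ by the multinomial theorem, using the gadget $\gamma$ with multiplicity $k_\gamma$. Let $\Gamma=\{\gamma:k_\gamma\text{ odd}\}$. A term has nonzero expectation only if the bodies in $\Gamma$ cover every edge an even number of times. We group terms by $\Gamma$ and use
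$$\sinh|x|\le|x|\cosh x,\qquad\cosh x\le e^{x^2/2}.\tag{7}$$
This gives
$$(2D)^J\,\frac{\mathbb Eg_e^J}{J!}\le\exp(2D^2\sigma^2)\sum_\Gamma(2D)^{|\Gamma|}\prod_{\gamma\in\Gamma}|t_\gamma|,$$
where the sum is over such even covers with $|\Gamma|\le J$.

Each nonempty $\Gamma$ in this sum is a cluster of at least two gadgets with $\alpha(\Gamma)=\{e\}$. Since $\binom n2w(\{e\})\ge1$, invariance bounds the sum of $\prod|t_\gamma|$ over those of size $r$ by $T_r$. The right side is therefore at most $1.1\big(1+\sum_{r\ge2}(2D)^rD^{-6r}\big)\le2$. $\square$

### 4.4 Putting it together

*Proof of Proposition 4.1.* For $\alpha\in\mathcal H$, let
$$\psi_\alpha(z)=\kappa\big(Z_e+\sin(zg_e):e\in\alpha\big).$$
We write $\Phi_\alpha(\theta)=\psi_\alpha(1)$ as its Taylor polynomial of degree $J-1$ about $z=0$, plus a remainder.

*The remainder.* Use (1), writing each product of expectations as one expectation with an independent copy of $Z$ for each block. For real $z$ and $j\ge0$, the $j$th derivative of $Z_e+\sin(zg_e)$ is at most $2|g_e|^j$ in absolute value. The Leibniz rule and Minkowski's inequality give
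$$|\psi_\alpha^{(J)}(z)|\le(2D)^DD^J\,\mathbb Eg_e^J.$$
By Lemma 4.7, the remainder is at most $2(2D)^D2^{-J}\le2(2D)^Dn^{-4D}$. We have $|\mathcal H|\le n^{2D}$, and $w(\alpha)\le1$ because $\Lambda\le\sqrt n$. So the vector of remainders has norm at most $0.1$.

*The terms of the Taylor polynomial.* Expand the sines and use multilinearity. A term chooses, for each $e\in\alpha$, either $Z_e$ or a multiset of gadgets rooted at $e$ of odd size. Write $k_\gamma$ for the multiplicities, so that $\sum_\gamma k_\gamma<J$. The term equals
$$\pm\prod_\gamma\frac{t_\gamma^{k_\gamma}}{k_\gamma!}\cdot\kappa(\chi_e:e\in\alpha).$$
To describe $\chi_e$, let $\Gamma=\{\gamma:k_\gamma\text{ odd}\}$. The roots of $\Gamma$ are exactly the edges where a multiset was chosen. For such an edge, $\chi_e$ is the product of $Z^{F_\gamma}$ over the $\gamma\in\Gamma$ rooted at $e$. For every other edge, $\chi_e=Z_e$.

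We claim that $\kappa(\chi_e:e\in\alpha)$ vanishes unless $\Gamma$ is a cluster with $\alpha(\Gamma)=\alpha$. We claim also that it is at most $D^{|\Gamma|}$ in absolute value, and equals $1$ for a cluster of one gadget.

A partition contributes to (1) only if $\prod_{e\in\beta}\chi_e\equiv1$ for each block $\beta$. In that case, the non-root edges of $\beta$ are exactly the edges covered an odd number of times by the bodies of the gadgets of $\Gamma$ rooted in $\beta$. So every block contains a root, and the partition is determined by its restriction to the roots. With $u\le\min\{D,|\Gamma|\}$ roots, this gives the bound $u^u\le D^{|\Gamma|}$. For a cluster of one gadget, only the one-block partition contributes, giving the value $1$.

If any partition contributes, then $\Gamma\ne\emptyset$ and the non-root edges of $\alpha$ are exactly the odd edges of $\Gamma$. Suppose in addition that $\Gamma$ divides into two nonempty parts with no link between them. Assign each root to the part in which it is a root, and each odd edge to the unique part whose bodies contain it. The two resulting families of characters depend on disjoint coordinates of $Z$, so the cumulant vanishes by (C2). This proves the claim.

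*Summing the terms.* Fix a cluster $\Gamma$ with $\alpha(\Gamma)=\alpha$. By (7), the sum of $\prod_\gamma|t_\gamma|^{k_\gamma}/k_\gamma!$ over all multiplicities that give $\Gamma$ is at most
$$\exp(D\sigma^2/2)\prod_{\gamma\in\Gamma}|t_\gamma|\le1.1\prod_{\gamma\in\Gamma}|t_\gamma|.$$

The clusters of one gadget with $\alpha(\Gamma)=\alpha$ are the sets $\{(e,\alpha)\}$ with $e$ admissible. Their terms of total multiplicity one sum to exactly $\theta_\alpha$. Their other terms total at most $0.1|\theta_\alpha|$ in absolute value, and so contribute at most $0.1$ to the norm.

By Lemma 4.6, the larger clusters contribute at most
$$1.1\sum_{r=2}^JD^rT_r\le1.1\sum_{r\ge2}D^{-5r}\le0.1$$
to the norm. Adding the three errors gives $\|\Phi(\theta)-\theta\|\le0.3$. $\square$
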